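# PLANNING FOR SENSITIVITY ANALYSIS IN THE ASSIGNMENT PROBLEM: REOPTIMIZATION AFTER μ JOB CHANGES IN O(μ² n^{3/2} log n) TIME

Claude

*Autonomous unpublished manuscript*

**Abstract**

An assignment problem with $n$ jobs and $n$ slots is solved, and then up to $\mu$ jobs receive arbitrary new costs. The classical way to restore optimality takes $O(\mu n^2)$ time. We show that $O(\mu^2 n^{3/2}\log n)$ time is sufficient, after preprocessing that takes $O(\mu n^4)$ time and stores $O(\mu n^2)$ numbers. The preprocessing knows $\mu$, but not which jobs will change. The bounds do not depend on the sizes of the costs. For fixed $\mu$, only a vanishing fraction of the cost matrix is examined after the change. The method is deterministic when the original costs are nondegenerate. For arbitrary costs, it uses random tie breaking and is correct with high probability. We also show that some preprocessing is necessary, and that allowing both a job and a slot to change arbitrarily in $O(n^{2-\delta})$ time would refute the online matrix-vector conjecture.

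Key Words and Phrases: scheduling, sensitivity analysis, assignment problem, reoptimization, preprocessing.

---

A schedule is often computed when time is plentiful and revised when time is short. How much of the revision can be done before it is known what will change? Hall and Posner (2004) raise this question in their study of sensitivity analysis for scheduling problems. Their issue I8 asks when extra work during optimization pays off afterwards. Their issue I2 asks when several simultaneous changes can be handled faster than by treating them one at a time.

For list scheduling problems, Hall and Posner repair a solution by binary search. For a problem that they formulate as an assignment problem, they use one iteration of the Hungarian Algorithm (Kuhn, 1955), which takes $O(n^2)$ time when one job changes. Related postoptimality methods are given by Weber (1981), Derigs (1985), and Mills-Tettey *et al.* (2007). Repeating the iteration for $\mu$ jobs takes $O(\mu n^2)$ time. For polynomially bounded integer costs, a dense instance can now be solved from scratch in $n^2(\log n)^{O(1)}$ time (van den Brand *et al.*, 2020). Hence, a substantial gain from reoptimization requires a method that leaves most of the cost matrix unread.

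Tabulating answers in advance achieves this, but the table has size $n^{\Omega(\mu)}$. Smaller data structures are studied under the name of sensitivity oracles. Duan and Ren (2022) give one for shortest paths in undirected graphs. Directed shortest paths form a special case of the assignment problem. For this case, Weimann and Yuster (2013) handle $\mu$ arc failures in about $n^{2-\Theta(1/\mu)}$ time. Van den Brand and Saranurak (2019) use algebraic methods to obtain an exponent that is independent of $\mu$. Choudhary *et al.* (2026) give oracles for matroid, matching and flow problems, including minimum cost flows of bounded value. However, these two shortest path and flow oracles have query bounds of at least $Wn$, for integer costs of size up to $W$. Such bounds are no better than quadratic when $W\ge n$, as is usual for costs that depend on completion times.

We show that, after polynomial time preprocessing, a new optimal assignment can be found in $O(\mu^2n^{3/2}\log n)$ time. The costs are unrestricted, and randomization is needed only to break ties. We know of no earlier method for the general assignment problem that takes $O(n^{2-\delta})$ time for every fixed $\mu$, with both $\delta>0$ and the degree of the preprocessing independent of $\mu$.

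Our method treats each unchanged job $v$ separately. We show that the new slot of $v$ is among the slots that $v$ would receive if the changed jobs were removed and $v$ had to take up the surplus. During preprocessing, we give $v$ about $\sqrt n$ slots by slightly reducing the demand of every other job. This leaves slack throughout the instance. As a result, the effect of removing the changed jobs can be computed by visiting only about $\sqrt n$ jobs.

Several ingredients have precedents. Our exchange lemma is a form of the substitutes property of assignments and flows (Shapley, 1962; Gale and Politof, 1981). Using a flow to choose the few arcs that are retained at a vertex is familiar in unweighted graphs (Lovász, 1973; Baswana *et al.*, 2018). Spreading a small amount of sink capacity over all vertices is the basis of local flow algorithms (Orecchia and Zhu, 2014; Henzinger *et al.*, 2017). Slack in the marriage condition is known to produce short augmenting paths (see, for example, Bernstein *et al.*, 2019).

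Section 1 gives our notation and summarizes the results. Section 2 restricts the new slot of a job without using the new costs. Section 3 describes the preprocessing. Section 4 presents the reoptimization algorithm and some applications. Section 5 establishes two limits on results of this type. Section 6 lists open questions.

## 1 Preliminaries

### 1.1 Notation

Let $N$ be a set of $n\ge2$ jobs, and let $T$ be a set of $n$ slots. Jobs and slots are both called *vertices*. Assigning job $j$ to slot $t$ costs $c(j,t)$. A *schedule* is a bijection $\sigma:N\to T$, and $\sigma^*$ is a schedule of minimum total cost.

A *change* specifies a set $B\subseteq N$ with $|B|\le\mu$, together with arbitrary new costs $c'(j,t)$ for $j\in B$ and $t\in T$. All other costs are unchanged. Here $1\le\mu\le n$, and every change is measured from the original data. We let $\sigma'$ denote an optimal schedule after the change.

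Costs are only added, subtracted and compared, and each such operation takes unit time. Consequently, costs may also be tuples that are compared lexicographically. In particular, forbidden assignments can be counted in a leading component.

For $E\subseteq N\times T$, a *plan on $E$* is a function $x:E\to\mathbb Z_{\ge0}$, taken to be zero outside $E$. Its cost is $\sum c(j,t)x(j,t)$, always with the original costs. Its *totals* are $x(j)=\sum_t x(j,t)$ and $x(t)=\sum_j x(j,t)$. Job $j$ *holds* slot $t$ if $x(j,t)>0$. A plan is *optimal on $E$* if no plan on $E$ with the same totals is cheaper.

Given *prices* $\alpha_j$ and $\beta_t$, the reduced cost of a pair is $\bar c(j,t)=c(j,t)-\alpha_j-\beta_t$. The prices *certify* $x$ if $\bar c\ge0$ on $E$ and $\bar c=0$ wherever $x>0$. We use three standard facts (see Ahuja *et al.*, 1993).

F1. A certified plan is optimal.

F2. Suppose that one unit is added to the totals of one job and one slot, or is moved from the total of one job to that of another. If the new totals are feasible, then a certified plan can be updated to a certified plan with the new totals in $O(n^2)$ time.

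F3. If a fractional plan on $E$ satisfies integer lower and upper bounds on its totals, then so does some integer plan on $E$.

The costs $c$ are *nondegenerate* if, whenever $k\le\mu$ jobs and $k$ slots are deleted, the remaining assignment problem has a unique optimal solution. Our proofs use only the following condition on $\sigma'$.

(U) The restriction of $\sigma'$ to $N\setminus B$ is the only minimum cost assignment of those jobs to the slots $\sigma'(N\setminus B)$.

If $c$ is nondegenerate, then (U) holds for every change and every optimal $\sigma'$.

### 1.2 Overview of Results

Table 1 summarizes the results. In the first three rows, the preprocessing takes polynomial time, with degree independent of $\mu$.

| Setting | Time after the change | Guarantee | Result |
|---|---|---|---|
| Nondegenerate costs | $O(\mu^2n^{3/2}\log n)$ | deterministic | Thm 2 |
| Arbitrary costs | $O(\mu^2n^{3/2}\log n)$ | each change, with high probability | Thm 3 |
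| Arbitrary costs | $O(\mu^3n^{3/2}\log n)$ | all changes, with high probability | Thm 3 |
| Only $\sigma^*$ and prices are stored | $\Omega(n^2)$ | lower bound, $\mu=1$ | Thm 4 |
| One job and one slot change | not $O(n^{2-\delta})$ | conditional lower bound | Thm 4 |

Table 1: Time Required for Reoptimization.

## 2 A Priori Results

We begin with an exchange lemma that is used three times. The two *sides* of the problem are $N$ and $T$.

**Lemma 1** *Let $x$ and $y$ be optimal plans on $E$, and let $u$ be a vertex. Suppose that $x(w)\ge y(w)$ for every $w\ne u$ on the same side as $u$, and $x(w)\le y(w)$ for every $w$ on the other side. Then, there is an optimal plan $\hat x$ on $E$, with the same totals as $x$, such that $\hat x\le y$ on every pair that contains $u$.*

Proof. By symmetry, assume that $u$ is a job. Among the optimal plans with the totals of $x$, let $\hat x$ minimize $\sum|\hat x(j,t)-y(j,t)|$.

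Define a flow as follows. If $\hat x(j,t)>y(j,t)$, then send the difference along an arc from $j$ to $t$. If $\hat x(j,t)<y(j,t)$, then send the difference along an arc from $t$ to $j$. The net outflow is $x(j)-y(j)$ at job $j$, and $y(t)-x(t)$ at slot $t$. Thus, it is nonnegative at every vertex other than $u$.

Suppose that $\hat x(u,t)>y(u,t)$ for some $t$. No arc leaves the set of vertices that are reachable from $t$. If this set does not contain $u$, then the arc from $u$ to $t$ enters it. Its net outflow is then negative, which is impossible. Hence, there is a simple directed cycle through $u$.

Along this cycle, move $\hat x$ one unit toward $y$, and move $y$ one unit toward $\hat x$. Both plans remain nonnegative and keep their totals. The two changes in cost sum to zero, and neither is negative, so both are zero. The modified $\hat x$ is optimal and is closer to the original $y$, a contradiction. $\square$

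For $v\notin B$, let $P(v,B)$ denote the problem of finding a minimum cost plan with the following totals. Each slot has total 1, each job in $B$ has total 0, job $v$ has total $|B|+1$, and each other job has total 1. This problem does not involve the new costs.

**Lemma 2** *Suppose that (U) holds and $v\notin B$. Then, job $v$ holds slot $\sigma'(v)$ in every optimal solution of $P(v,B)$ on $N\times T$.*

Proof. Let $y$ be such a solution, and let $x$ be the restriction of $\sigma'$ to $N\setminus B$. Then, $x(j)=y(j)$ for each job $j\ne v$, and $x(t)\le y(t)$ for each slot $t$. Apply Lemma 1 with $u=v$. By (U), $\hat x=x$. Therefore, $y(v,\sigma'(v))\ge1$. $\square$

Thus, once $B$ is known, each unchanged job has at most $\mu+1$ possible slots. It is too expensive to solve $P(v,B)$ for every $v$ after the change, or for every $B$ before it. Instead, we compute a somewhat larger set that contains the required slot.

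## 3 Planning for Sensitivity Analysis

The preprocessing has an integer parameter $s\ge1$. For each job $v$, it builds a sparse set of pairs, and then a plan in which the demand of every other job is reduced by the fraction $1/s$.

**Algorithm PREPARE**

0. Find $\sigma^*$ and prices that certify it. Perform Steps 1–4 for each $v\in N$.

1. Set $E_v=N\times T$. For each slot $t$ in turn, do the following.

   a. Find an optimal plan $y$ on the current $E_v$ in which $v$ and $t$ have total $\mu+1$, and all other vertices have total 1.

   b. Delete from $E_v$ each pair $(j,t)$ for which $y(j,t)=0$, $j\ne v$ and $\sigma^*(j)\ne t$.

2. Find a certified plan $f_v$ on $E_v$, whose support $F_v$ is a forest, with totals
$$f_v(t)=s\ \ (t\in T),\qquad f_v(j)=s-1\ \ (j\ne v),\qquad f_v(v)=s+n-1.$$

3. Find a plan $y_v$ on $F_v$ in which each slot has total 1, each job other than $v$ has total at most 1, and $v$ has total at most $n/s+2$.

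4. For each $(j,t)\in F_v$, let $a(t,j)$ be the number of vertices in the component that contains $j$ after this edge is deleted from $F_v$. Sort the forest neighbors $j$ of each slot $t$ by nondecreasing $a(t,j)$. Store these lists, together with $E_v$, $y_v$ and the prices from Step 2.

**Lemma 3** *Algorithm PREPARE is well defined, takes $O(\mu n^4)$ time, and stores $O(\mu n^2)$ numbers. For each job $v$, the following statements hold.*

a. *Each slot belongs to at most $\mu+3$ pairs of $E_v$, one of which contains $v$.*

b. *For each $B\subseteq N\setminus\{v\}$ with $|B|\le\mu$, problem $P(v,B)$ has the same optimal cost on $E_v$ as on $N\times T$.*

c. *The stored prices certify $y_v$ on $E_v$, and every edge of $F_v$ has reduced cost zero.*

d. *If all forest neighbors of a set $Z$ of slots lie in $M\subseteq N\setminus\{v\}$, then $s|Z|\le(s-1)|M|$.*

Proof. The set $E_v$ always contains the pairs of $\sigma^*$ and all pairs that contain $v$. Hence, the totals in Step 1a are attained by adding $\mu$ units on $(v,t)$ to $\sigma^*$. The totals in Step 2 are attained by placing $s-1$ units on each pair of $\sigma^*$, and one more unit on each pair that contains $v$. Also, $P(v,B)$ is feasible, since the slots $\sigma^*(B)$ can be given to $v$. The plan in Step 3 exists by applying F3 to $f_v/s$.

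Part a follows because at most $\mu+1$ jobs hold $t$ in Step 1a.

For part b, consider the iteration for slot $t$. Let $x$ be an optimal solution of $P(v,B)$ on the current $E_v$, and let $y$ be the plan of Step 1a. These plans have equal totals at all slots other than $t$, and $x(j)\le y(j)$ for all jobs $j$. By Lemma 1 with $u=t$, some optimal solution of $P(v,B)$ uses no pair that is deleted in Step 1b. Thus, no iteration changes the optimal cost.

Part c holds because the prices certify $f_v$, and $y_v$ is supported on $F_v$. For part d, the slots in $Z$ carry $s|Z|$ units of $f_v$. All of these units belong to jobs in $M$, and each such job has total $s-1$.

Starting from $\sigma^*$, Step 1a requires $\mu$ applications of F2. Over all $v$ and $t$, this takes $O(\mu n^4)$ time. Starting from $s$ times $\sigma^*$, Step 2 requires $n-1$ applications of F2. Any cycle in the resulting support has zero reduced costs, so flow can be shifted around it until an edge vanishes. Removing all cycles takes $O(\mu n^2)$ time. Steps 3 and 4 take $O(n^2)$ time. Finally, $O(\mu n)$ numbers are stored for each $v$. $\square$

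A *covering plan* for $(v,B)$ is an optimal plan on $E_v$ in which each slot has total 1, each job in $B$ has total 0, and each job other than $v$ has total at most 1. Any number of jobs outside $B$ may also have total 0. This freedom is what makes a covering plan easy to find.

**Lemma 4** *Suppose that (U) holds and $v\notin B$. Then, job $v$ holds slot $\sigma'(v)$ in every covering plan for $(v,B)$.*

Proof. Let $y$ be a covering plan, and let $x$ be an optimal solution of $P(v,B)$ on $E_v$. The slot totals are equal, and $x(j)\ge y(j)$ for $j\ne v$. By Lemma 1 with $u=v$, there is an optimal solution $\hat x$ of $P(v,B)$ on $E_v$ such that every slot held by $v$ in $\hat x$ is held by $v$ in $y$. By Lemma 3b, $\hat x$ is also optimal on $N\times T$. Now apply Lemma 2 to $\hat x$. $\square$

## 4 Reoptimization

### 4.1 Candidate Slots for One Job

Fix $v\notin B$. We turn $y_v$ into a covering plan by removing the jobs in $B$ and reassigning their slots along shortest augmenting paths. Such a path may end at $v$, or at any job outside $B$ that holds no slot.

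Many reduced costs are zero, so the order in which ties are examined affects the running time. The following recursive procedure examines the smaller branches of the forest first. It marks the jobs that it visits, except that $v$ is never marked. Marks are kept until all the work for $v$ is complete.

**Procedure EXPLORE$(j)$**

1. If $j=v$, then report success. Otherwise, mark $j$. If $j$ holds no slot, then report success.

2. Let $t$ be the slot held by $j$. Consider the forest neighbors $i$ of $t$ in their stored order. If $i$ is unmarked when it is considered, then call EXPLORE$(i)$. Report success as soon as one of these calls succeeds.

3. Report failure.

When a call succeeds, its chain of nested successful calls defines a path $j=j_0,t_0,j_1,\dots,t_{r-1},j_r$. Here $j_i$ holds $t_i$, and $j_r$ either is $v$ or holds no slot. We call this the *returned path*.

**Algorithm CANDIDATES$(v,B)$**

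0. Start with $y=y_v$ and the stored prices for $v$. Mark the jobs in $B$ and release the slots that they hold. Perform Steps 1–3 for each released slot $\tau$.

1. Consider the network with an arc of length $\bar c(j,t)$ from $t$ to $j$ for each $(j,t)\in E_v$ with $j\notin B$, and an arc of length 0 from each job other than $v$ to the slot that it holds, if any. Run Dijkstra's algorithm from $\tau$. Whenever an unmarked job $j$ receives a permanent label, call EXPLORE$(j)$. Stop at the first success, and let $D$ be the label of that job $j$.

2. Let $\lambda(w)$ be the minimum of $D$ and the distance from $\tau$ to vertex $w$. Increase each $\beta_t$ by $D-\lambda(t)$, and decrease each $\alpha_i$ by $D-\lambda(i)$. Only permanently labeled vertices are affected.

3. Append the returned path to the shortest path from $\tau$ to $j$. Give each slot on the combined path to the job that follows it.

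4. Output the slots held by $v$. Undo all modifications to the stored data.

The network in Step 1 is accessed through the stored lists and is not built explicitly. Modifications are recorded as they are made, so that undoing them takes no longer than making them.

**Lemma 5** *Algorithm CANDIDATES ends with a covering plan for $(v,B)$.*

Proof. We show that three conditions hold initially and after each execution of Step 3.

i. The prices certify $y$ on the pairs of $E_v$ whose jobs are outside $B$.

ii. Each unmarked job has its initial price. Each unmarked job other than $v$ holds the same slot as in $y_v$, if any, and that slot has its initial price.

iii. Each marked job outside $B$ holds exactly one slot.

After Step 0, these conditions follow from Lemma 3c. Suppose that they hold before Step 1. The arc lengths are nonnegative by condition i. The search ends in success, because there is an arc from $\tau$ to $v$ and EXPLORE$(v)$ succeeds.

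Every job that is permanently labeled before $j$ is marked before the call EXPLORE$(j)$. Every job on the returned path is unmarked before that call. Hence, the combined path is simple, and the jobs on the returned path are at distance at least $D$. By condition ii and Lemma 3c, the arcs of the returned path have length zero. Thus, all its vertices are at distance exactly $D$, and the combined path is a shortest path.

Step 2 replaces $\bar c(i,t)$ by $\bar c(i,t)+\lambda(t)-\lambda(i)$. This is nonnegative by the triangle inequality, and is zero along the combined path. If a job $i\ne v$ holds $t$, then the only arc into $t$ comes from $i$, so $\lambda(t)=\lambda(i)$. If $v$ holds $t$, then no arc enters $t$, so $\lambda(t)=D$. Also, $\lambda(v)=D$, since $v$ is not permanently labeled before $j$. Therefore, every pair used by $y$ keeps reduced cost zero, and condition i is preserved.

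Prices change only at $\tau$, at marked jobs and at the slots that they hold. Apart from $v$, only marked jobs are reassigned. This preserves condition ii. If EXPLORE marks a job that holds no slot, then that job ends the returned path and receives a slot in Step 3. Every other job on the path, apart from $v$, exchanges one slot for another. This preserves condition iii.

At termination, every slot has total 1, and the jobs in $B$ have total 0. No plan with these totals uses a job in $B$. Hence, $y$ is optimal on $E_v$ by condition i and F1. $\square$

The next result shows that the computation is local.

**Lemma 6** *Algorithm CANDIDATES marks $O(\mu s\log n)$ jobs.*

Proof. Let $M$ be the final set of marked jobs. Let $Z$ be the set of slots that the jobs of $M\setminus B$ hold in $y_v$. Each of the at most $\mu$ searches marks at most one job that holds no slot. Hence,
$$|M|\le|Z|+2\mu. \tag{1}$$

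Call a slot of $Z$ *closed* if all its forest neighbors are in $M$. For each $t\in Z$, some call of EXPLORE scans the neighbors of $t$. If that call fails, then all these neighbors are marked, and $t$ is closed. Thus, each slot of $Z$ that is not closed lies on a returned path.

Consider a returned path $j_0,t_0,j_1,\dots,t_{r-1},j_r$. By condition ii in the proof of Lemma 5, it is a simple path in $F_v$. For $0\le i\le r-1$, let $A_i$ be the component that contains $j_{i+1}$ after the edge between $t_i$ and $j_{i+1}$ is deleted. Let $A_{-1}$ be the set of all $2n$ vertices. Since $F_v$ is a forest,
$$A_{-1}\supseteq A_0\supseteq\cdots\supseteq A_{r-1}\ne\emptyset .$$

Suppose that $i\le r-2$ and $t_i$ is not closed. Then, $t_i$ has a forest neighbor $h\notin M$. The jobs $j_i$ and $j_{i+1}$ are marked, and so are all neighbors that precede $j_{i+1}$ in the list of $t_i$. Hence, $h\ne j_i$, and $h$ follows $j_{i+1}$ in that list. Consequently, $a(t_i,h)\ge|A_i|$. The component counted by $a(t_i,h)$ is disjoint from $A_i$ and is contained in $A_{i-1}$. Therefore, $|A_i|\le|A_{i-1}|/2$.

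This halving can occur at most $\log_2(2n)$ times. Including $t_{r-1}$, the path has at most $\log_2(4n)$ slots that are not closed. Over all searches, at most $q=\mu\log_2(4n)$ slots of $Z$ are not closed.

Since $v\notin M$, we can apply Lemma 3d to the closed slots. Together with (1), this gives
$$s(|Z|-q)\le(s-1)|M|\le(s-1)(|Z|+2\mu).$$
Thus, $|Z|\le s(q+2\mu)$, and the result follows from (1). $\square$

**Theorem 1** *For $v\notin B$, Algorithm CANDIDATES outputs at most $n/s+\mu+2$ slots in $O(n/s+\mu^3s\log^2n)$ time. If (U) holds, then one of these slots is $\sigma'(v)$.*

Proof. The last statement follows from Lemmas 4 and 5. Job $v$ initially holds at most $n/s+2$ slots, and gains at most one in each search.

A search scans only $\tau$, marked jobs and the slots that they hold. By Lemmas 3a and 6, it examines $O(\mu^2s\log n)$ arcs. With a binary heap, it takes $O(\mu^2s\log^2n)$ time. There are at most $\mu$ searches. The calls of EXPLORE take $O(\mu)$ time for each marked job, and the output takes $O(n/s+\mu)$ time. $\square$

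### 4.2 The New Optimal Schedule

**Algorithm REOPT**

1. For each $v\notin B$, run CANDIDATES$(v,B)$.

2. Let $H$ consist of the pairs $(v,t)$ for which $t$ is output for $v$, the pairs of $\sigma^*$, and the pairs in $B\times T$.

3. Start with $\sigma^*$ and its prices. Unassign each job $j\in B$, and set $\alpha_j=\min_t\{c'(j,t)-\beta_t\}$. Using the changed costs, complete the schedule by $|B|$ iterations of the Hungarian Algorithm on $H$.

The next theorem is our main result. It addresses issues I2 and I8 of Hall and Posner for the general assignment problem.

**Theorem 2** *Consider an $n\times n$ assignment problem with nondegenerate costs, and let $\mu$ be given. There is a deterministic preprocessing algorithm that takes $O(\mu n^4)$ time and stores $O(\mu n^2)$ numbers, with the following property. After any change to the costs of at most $\mu$ jobs, a new optimal schedule and its cost can be found deterministically in $O(\mu^2n^{3/2}\log n)$ time.*

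Proof. If $\mu\log_2n>\sqrt n$, then use $\mu$ iterations of the Hungarian Algorithm on $N\times T$. This takes $O(\mu n^2)=O(\mu^2n^{3/2}\log n)$ time.

Otherwise, use PREPARE and REOPT with
$$s=\left\lceil\frac{\sqrt n}{\mu\log_2n}\right\rceil .$$
The preprocessing bounds follow from Lemma 3. Let $\sigma'$ be optimal after the change. Since (U) holds, Theorem 1 implies that every pair of $\sigma'$ is in $H$. Step 3 of REOPT starts from a certified partial assignment, so it finds a minimum cost schedule on $H$. That schedule is therefore optimal on $N\times T$.

Step 1 takes $O(n^2/s+\mu^3sn\log^2n)$ time, and $|H|=O(n^2/s+\mu n)$. Each iteration in Step 3 takes $O(|H|+n\log n)$ time (Fredman and Tarjan, 1987). The total time is
$$O\big(\mu n^2/s+\mu^3sn\log^2n\big)=O\big(\mu^2n^{3/2}\log n\big).\qquad\square$$

Observe that $H$ depends on $B$, but not on the new costs. Hence, Steps 1 and 2 of REOPT need not be repeated when several scenarios are evaluated for the same jobs.

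### 4.3 Degenerate Costs

We break ties with the isolation lemma of Mulmuley *et al.* (1987). It states that if each of $m$ elements receives an independent uniform weight from $\{1,\dots,K\}$, then any fixed nonempty family of subsets has a unique member of minimum weight with probability at least $1-m/K$.

**Theorem 3** *Let the costs be arbitrary, and let $\gamma$ be a fixed positive integer.*

i. *With randomized preprocessing, the bounds of Theorem 2 hold. For each change that is chosen independently of the random choices, the schedule found is optimal with probability at least $1-n^{-\gamma}$.*

ii. *If the time and storage bounds are multiplied by $O(\mu)$, then with probability at least $1-n^{-\gamma}$ the schedule found is optimal for all changes simultaneously.*

Proof. Before preprocessing, give each pair $(j,t)$ an independent uniform secondary cost from $\{1,\dots,K\}$, and compare costs lexicographically. A change leaves the secondary costs as they are. A lexicographically optimal schedule is optimal for the primary costs. The proof of Theorem 2 uses nondegeneracy only through (U).

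For part i, let $K=n^{\gamma+2}$, so that secondary costs have $O(\log n)$ bits. Apply the isolation lemma to the schedules that are optimal for the changed primary costs. With probability at least $1-n^{-\gamma}$, the lexicographic optimum is unique. This implies (U).

For part ii, let $K=(n+1)^{2\mu+\gamma+2}$. There are at most $(n+1)^{2\mu}$ ways to delete $k\le\mu$ jobs and $k$ slots. Apply the isolation lemma to each resulting problem. By the union bound, the lexicographic costs are nondegenerate with probability at least $1-n^{-\gamma}$. Secondary costs now occupy $O(\mu)$ words of $O(\log n)$ bits. $\square$

### 4.4 Applications

If there are more slots than jobs, then we add dummy jobs with zero costs. A cancellation turns a job into a dummy. An arrival turns a dummy into a job. A slot becomes unavailable when a dummy is forced into it. Provided that enough dummies are present, each of these events changes one job.

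**Corollary 1** *After polynomial time preprocessing, and with the guarantee of Theorem 3(i), each of the following problems can be reoptimized in $O(\mu^2n^{3/2}\log n)$ time.*

a. *$P|r_j,\bar d_j,p_j=1|\sum g_j(C_j)$, with arbitrary cost functions $g_j$ and a fixed horizon of $n$ unit machine-periods, when the release dates, deadlines and cost functions of $\mu$ jobs change.*

b. *$R||\sum C_j$, where $n$ is the number of jobs times the number of machines, when the processing times of $\mu$ jobs change.*

Proof. In part a, the slots are the machine-periods. A job has cost $g_j(t)$ in a period that ends at time $t$ and lies within its time window. In part b, the slots are the positions on each machine, counted from the end. Job $j$ has cost $kp_{ij}$ in the $k$th last position on machine $i$ (Horn, 1973). In both cases, the data of a job affect only its own costs. $\square$

## 5 Limits of Planning

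We now show that two features of Theorems 2 and 3 are needed: the additional preprocessing, and the restriction of arbitrary changes to one side of the problem.

Henzinger *et al.* (2015) show that their online matrix-vector conjecture has the following consequence. For every $\delta>0$, no algorithm can preprocess a Boolean $m\times m$ matrix $A$ in polynomial time and then evaluate $m$ Boolean products $x^{\mathsf T}Ay$, presented one at a time, in $O(m^{3-\delta})$ total time with error probability at most $1/3$. The reduction below is of the type used in that work.

**Theorem 4**

i. *Consider an algorithm that is given only $\sigma^*$, certifying prices, the change, and access to the cost matrix. If it finds a new optimal schedule with probability at least $2/3$, then it reads $\Omega(n^2)$ costs in expectation on some instance with $\mu=1$.*

ii. *Suppose that a change may replace all costs of one job and all costs of one slot. Unless the online matrix-vector conjecture fails, no algorithm with polynomial time preprocessing reoptimizes in $O(n^{2-\delta})$ time, for any fixed $\delta>0$.*

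Proof. Let $n=2m+1$. Label both the jobs and the slots by $0,a_1,\dots,a_m,b_1,\dots,b_m$. Each job has cost 0 in the slot with its own label. Let $c(a_i,b_j)=1$ if $A_{ij}=1$, and let $c(b_j,0)=1$ for all $j$. All other costs are 4. For every $A$, the identity schedule is optimal and is certified by zero prices.

For part i, change job 0 so that it has cost 1 in each slot $a_i$, and cost 4 elsewhere. A schedule of cost less than 4 must assign job 0 to some slot $a_i$, job $a_i$ to a slot $b_j$ with $A_{ij}=1$, and job $b_j$ to slot 0. Thus, the new optimal cost is 3 if $A\ne0$, and is 4 otherwise.

The cost of a schedule can be found by reading $n$ further entries, so the algorithm yields a test of whether $A=0$. Suppose that this test reads fewer than $m^2/4$ entries in expectation when $A=0$. Then, some entry of $A$ is read with probability less than $1/4$. Setting that entry to 1 alters the probability of each answer by less than $1/4$. This contradicts the success probability of $2/3$.

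For part ii, let $x$ and $y$ be Boolean vectors. Set $c'(0,a_i)=1$ if $x_i=1$, and $c'(b_j,0)=1$ if $y_j=1$. Set all other costs of job 0 and slot 0 to 4. By the same argument, the new optimal cost is 3 if and only if $x^{\mathsf T}Ay=1$. Hence, $m$ reoptimizations evaluate $m$ products in $O(m^{3-\delta}+m^2)$ time. $\square$

## 6 Concluding Remarks

This paper shows that advance computation reduces the time needed to reoptimize a dense assignment problem by a polynomial factor, for any fixed number of changed jobs and for costs of any size.

Several questions remain open. First, we do not show that the exponent $3/2$ is best possible. For fixed $\mu$, the only lower bound that we know under polynomial preprocessing is the $\Omega(n)$ time needed to read the change. Second, if only a few individual costs change and only the new optimal cost is required, then even sublinear time is conceivable. Our method does not achieve this. Third, it would be useful to handle degenerate costs deterministically, and to reduce the preprocessing time. Finally, our exchange argument uses the bipartite structure of the problem, and we do not know whether Theorem 2 extends to weighted matching in general graphs.
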